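# Optimal lengths of group testing strategies with tests of a given size

Claude

*Autonomous unpublished manuscript*

#### Abstract

Nonsequential group testing is studied in the additive model, with exactly $t$ defective factors among $n$ and test groups of size $s$. Put $\mu=st/n$ and, for $\mu<1$, $\kappa=\log(n/t)/\log(1/\mu)$. Suppose that $s,t\to\infty$, $\mu\to0$, and $2\kappa$ either tends to infinity or stays away from the integers. We prove that the optimal length is then asymptotic to $\lceil2\kappa\rceil n/s$ for strongly separating designs, and to $\lceil\kappa\rceil n/s$ for a fixed error probability in $(0,1)$. If $t$ is a fixed power of two, $\mu\to0$ and $\kappa\to\infty$, the first length is asymptotic to $(2-1/t)\kappa n/s$. Large tests behave differently. If $t\to\infty$, $t=n^{o(1)}$, $s\le n/2$ and $\mu$ is at least a fixed positive power of $t$, both lengths are asymptotic to $2t\log n/\log\mu$.

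Key words: Group testing, additive model, existence theorems, separating designs, Moore bound.

AMS classification: 62K05, 05D40, 94B65.

## 1 Introduction

In group testing, an unknown set of defective factors has to be found from observations made on groups of factors. We deal with the problem in which

(i) exactly $t$ of the $n$ factors are defective,

(ii) all test groups are chosen in advance and have size $s$, or size at most $s$, and

(iii) a test returns the number of defective factors in the group.

Zhigljavsky and Zabalkanskaya [1, Theorem 5.1] treated $s\sim\lambda n$ with $\lambda$ fixed and $t=o(\log n)$. They obtained strongly separating designs of asymptotic length

$$\frac{(t+1)\log_2n}{-\log_2(\lambda^2+(1-\lambda)^2)}.\tag{1}$$

For $\lambda=1/2$ they also obtained weakly separating designs, shorter by a factor of order $\log t$.

For unrestricted tests and fixed large $t$, the best published bounds known to us place the optimal length of a strongly separating design between about $2t\log n/\log t$ and $4t\log n/\log t$. The upper bound is due to D'yachkov and Rykov [2] and Poltyrev [3], and the gap is discussed in [4]. Grebinski and Kucherov [5] found the order of magnitude for growing $t$.

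Small tests were studied by Katona [6] for $t=1$. The results of D'yachkov, Polyanskii, Shchukin and Vorobyev [7] apply to designs made of partitions into a large fixed number $q$ of groups. For fixed $t\geq2$ they place the coefficient of $q\log n/\log q$ between $2-1/(\lfloor t/2\rfloor+1)$ and $2-1/t$.

We determine the optimal length itself, both for small tests and for large ones. The relevant parameter is $\mu=st/n$, the mean number of defectives in a test.

The principal result, Theorem 5.1, covers all large $s$ and $t$ with $\mu$ small. No other relation between $n$, $s$ and $t$ is required. Here the existence part is a routine random construction. The new part is a matching lower bound, which exceeds the counting bound by a factor of up to two. Theorem 5.2 closes the gap left in [7] when $t$ is a fixed power of two. Theorem 5.3 covers $\mu\ge t^\varepsilon$, for large $t$ not exceeding a small power of $n$. There an algebraic design with tests of size exactly $s\le n/2$ attains the counting bound, and improves (1) by a factor of order at least $\log t$.

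The lower bound adapts the Kikuchi graph method for the hypergraph Moore bound [8], in the combinatorial form of [9]. That bound is now known without logarithmic losses [10, 11]. These works produce relations modulo 2, which do not prevent separation in the additive model. We need integer relations with coefficients $\pm1$. The sources of the other ingredients are named where they are used.

Section 2 contains the definitions and a general existence theorem. Section 3 bounds the number of factors that occur in few tests. Section 4 constructs designs with large tests. The asymptotic results are proved in Section 5 and illustrated in Section 6.

We do not determine the constant when $\mu$ lies between a small constant and $t^{o(1)}$. For large tests we also leave it open when $t$ is small or is a fixed power of $n$. Logarithms are natural unless a base is shown.

## 2 Separating designs, a general existence theorem

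### 2.1 Strong and weak separation

**Definition 2.1.** A design of length $N$ is a collection of test groups $X_1,\dots,X_N$. It separates two sets $T,T'$ if $|X_i\cap T|\ne|X_i\cap T'|$ for some $i$. It is *$\gamma$-separating* if at least a fraction $1-\gamma$ of the $t$-sets are separated from all other $t$-sets. For $\gamma=0$ it is *strongly separating*.

Let $L_\gamma=L_\gamma(n,t,s)$ be the least length of a $\gamma$-separating design. Our upper bounds use tests of size exactly $s$, and our lower bounds allow all tests of size at most $s$. The results therefore hold under either convention. We write

$$\mu=\frac{st}{n},\qquad \kappa=\frac{\log(n/t)}{\log(1/\mu)}\quad(\mu<1).$$

Thus $\mu^{\kappa}=t/n$ and $\kappa\ge1$.

### 2.2 Random partitions

Partition the factors uniformly at random into $\lfloor n/s\rfloor$ groups of size $s$ and a smaller remainder, and test the groups of size $s$. Repeat this $w$ times independently. The resulting design has length at most $wn/s$.

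**Theorem 2.1.** *Let $t\le n/4$ and $w\ge2$.*

*(i) For $1\le j\le t$, the expected number of unseparated pairs of disjoint $j$-sets is at most $[(en/t)^2(2\mu)^w]^j$.*

*(ii) A given $t$-set fails to be separated from some other $t$-set with probability at most $\sum_{j=1}^t[e^2(n/t)(2\mu)^w]^j$.*

**Proof.** If a partition does not separate two disjoint $j$-sets, some bijection between them keeps every element in its class. Exposing the elements pair by pair shows that this has probability at most $j!\,(2s/n)^j\le(2\mu j/t)^j$.

There are at most $(en/j)^{2j}$ pairs in (i). In (ii), at most $(e^2tn/j^2)^j$ sets arise from the given one by exchanging $j$ elements. Both claims now follow from $(j/t)^w\le(j/t)^2$. ∎

## 3 Factors that occur in few tests

Associate with each factor the set $x\subseteq\{1,\dots,N\}$ of tests containing it, and call $|x|$ its *weight*. The weights sum to at most $Ns$. Hence, if at most $\varepsilon n$ factors have weight at most $w$, then

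$$N\ge(1-\varepsilon)(w+1)\,n/s.\tag{2}$$

**Definition 3.1.** A family of $w$-subsets of $\{1,\dots,N\}$ is *$t$-free* if there is no relation $\sum_xc_x1_x=0$ with $c_x\in\{0,\pm1\}$ and between $1$ and $2t$ nonzero coefficients.

Consider a strongly separating design with $n\ge2t$. After adding $w$ coordinates, we can enlarge each set of size at most $w$ to size exactly $w$ using only the new coordinates. The resulting family is $t$-free. Indeed, a relation has equally many positive and negative terms, and adding common factors to both sides gives two unseparated $t$-sets.

### 3.1 Powers of two

We begin with a simple case. Repeated pairing of this kind was used modulo 2 by Lefmann, Pudlák and Savický [12].

**Theorem 3.1.** *Let $t$ be a power of two, and let $r$ be an integer with $w\le(2-1/t)r$. A $t$-free family of $w$-sets has fewer than $2t\binom{2N+r}{r}$ members.*

**Proof.** There are at most $K=\binom{2N+r}r$ integer vectors of $\ell_1$-norm at most $r$. Suppose the family has at least $2tK$ members, and list their indicator vectors.

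In one round, write each listed vector as $v=v'+v''$, with integer summands satisfying $\|v'\|_1\le r$ and $\|v''\|_1=\max(\|v\|_1-r,0)$. Pair vectors having the same $v'$, discard the at most $K$ unpaired ones, and replace each pair by its difference.

In each round the size of the list plus $K$ falls by a factor of at most two. So the list is nonempty after $\log_2(2t)$ rounds. Each remaining vector is a signed sum of $2t$ distinct members, of norm at most $\max(2tw-(4t-2)r,0)=0$. This is a forbidden relation. ∎

### 3.2 General case

**Theorem 3.2.** *Let $t\ge2$, and let $w,\ell$ be integers with $2\le w\le\ell\le\min(tw,N/4)$. Every $t$-free family $\mathcal F$ of $w$-sets satisfies*

$$|\mathcal F|\le t\,(2^{17}N/\ell)^{\,w/2+9\ell/t}.$$

**Proof.** Put $\rho=N/(2\ell)$ and $b_j=\lceil\rho^{w/2-j}\rceil$.

*Buckets.* While possible, choose an inclusion-maximal nonempty set $S$ contained in at least $2b_{|S|}$ remaining members. Remove exactly $2b_{|S|}$ of these members, and call them a bucket with core $S$. By maximality, each $S'\supsetneq S$ lies in fewer than $2b_{|S'|}$ members of this bucket. At the end at most $2b_1N\le8\ell\rho^{w/2}$ members remain.

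Fix $j$, and let $n_j$ be the number of members in buckets with cores of size $j$. The members are distinct, so we may assume $1\le j<w$. Put

$$r=w-j,\qquad a=\lfloor r/2\rfloor,\qquad a'=\lceil r/2\rceil.$$

Since $a\ge w/2-j$, we have

$$b_{j+i}\le2\rho^{\max(a-i,0)}\qquad(i\ge0).\tag{3}$$

*A matching for half a bucket.* Let $V_k$ be the set of vectors in $\{0,\pm1\}^N$ with $k$ nonzero entries. Divide each bucket into two equal halves, and consider one half.

Delete the core from each member. Split the remaining $r$-set $x$ into parts $x^-$ and $x^+$ of sizes $a$ and $a'$. For each of the $Z=2^\ell\binom{N-r}{\ell}$ vectors $z\in V_\ell$ vanishing on $x$, join $z-1_{x^-}$ to $z+1_{x^+}$. This gives a bipartite graph with $b_jZ$ edges between copies of $V_{\ell+a}$ and $V_{\ell+a'}$.

Edges belonging to the same $x$ are disjoint. Let $y$ be another of the $r$-sets, with $|x\cap y|=i$. A given end of the edge $(x,z)$ can meet an edge of $y$ only if the support of $z$ contains a specified set of at least $a-i$ points outside $x$. For random $z$ this has probability at most $\rho^{-\max(a-i,0)}$. There are at most $2\binom rib_{j+i}$ such sets $y$.

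By (3), an edge therefore meets on average at most $2^{r+3}$ others. Turán's theorem gives a matching with at least $2^{-r-4}b_jZ$ edges.

*A matching for a bucket.* Put $V=V_{\ell+a}\times V_{\ell+a'}$ and $V'=V_{\ell+a'}\times V_{\ell+a}$. Given edges $v_1v_1'$ and $v_2v_2'$ in the matchings of the two halves, join $(v_1,v_2')\in V$ to $(v_1',v_2)\in V'$. These edges form a matching.

Label such an edge by the two members $x_1,x_2\in\mathcal F$ from which it came. Their cores cancel, so along the edge the sum of the two components changes by $1_{x_1}-1_{x_2}$.

We have $\binom N\ell\le2^r\binom{N-r}\ell$ and $|V_{\ell+i}|\le(4\rho)^i|V_\ell|$. Hence $|V|\le Z^2(16\rho)^r$, and the matching has at least

$$2^{-8}\,64^{-r}b_j^2\rho^{-r}|V|\ \ge\ \tfrac14\,64^{-w}b_j\rho^{-w/2}|V|$$

edges. Take the union of these matchings over the $n_j/(2b_j)$ buckets. This multigraph on $2|V|$ vertices has a subgraph of minimum degree at least

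$$D=\tfrac1{16}\,64^{-w}\rho^{-w/2}n_j.$$

*Counting walks.* Put $\tau=\lfloor t/2\rfloor$ and suppose $D>\tau$. From a fixed vertex of the subgraph there are at least $(D-\tau)^\tau$ walks of length $\tau$ that use distinct buckets.

Declare each bucket odd or even at random. For some outcome, at least a fraction $2^{-\tau}$ of these walks use odd buckets at odd steps and even buckets at even steps. Keep only those walks. Each member of $\mathcal F$ now has the same sign in every walk in which it occurs.

Suppose two walks have the same end and different sets of labels. Subtracting their displacements gives a nontrivial relation with coefficients $0,\pm1$ and at most $4\tau\le2t$ terms, which is impossible. A given set of labels belongs to at most $\tau!$ walks. Thus $(D-\tau)^\tau\le2^\tau\tau!\,|V|$, and in all cases

$$D\le3\tau|V|^{1/\tau}.$$

Finally, $|V|\le(6N/\ell)^{3\ell}$ and $\tau\ge t/3$. Summing over $j$ gives

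$$|\mathcal F|\le(8\ell+24wt\,64^w)\,\rho^{w/2}(6N/\ell)^{9\ell/t}.$$

The first factor is at most $512^wt$, and the theorem follows. ∎

## 4 An existence theorem for large tests

A $t$-subset of $\mathbb F_P$, with $P>t$ prime, is determined by its first $t$ power sums, by Newton's identities. This is the familiar additive counterpart of the Bose–Chowla construction [13]. We encode the powers by sparse vectors, and then pack sparse vectors into tests.

The first step draws on the lifting and Chinese remaindering of Kedlaya and Umans [14], the use of derivatives in [15, 16], and Alman's treatment of Kronecker products [17].

Throughout this section $0<\eta<1/100$ is fixed, $k=\lceil8/\eta\rceil$, and $d$ is a sufficiently large integer depending on $\eta$.

### 4.1 Number fields

We use two standard facts; see [18, Chapters III and X] and [19]. Write $\operatorname{gen}G$ and $\operatorname{rel}G$ for the generator and relation ranks of a pro-2 group.

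- Let $K$ be totally real, and let $\Sigma$ be a nonempty finite set of its primes of odd norm. The Galois group $G$ of the maximal totally real pro-2 extension of $K$ unramified outside $\Sigma$ is finitely generated, and
$$\operatorname{gen}G\ge|\Sigma|-[K:\mathbb Q],\qquad\operatorname{rel}G\le\operatorname{gen}G+[K:\mathbb Q].\tag{4}$$
- A nontrivial finite 2-group has $\operatorname{rel}G>(\operatorname{gen}G)^2/4$ (Golod–Shafarevich).

The next proof cuts a tower by powers of Frobenius elements, as in [19].

**Lemma 4.1.** *There are $R$ and $m_0$, depending only on $d$, with $R=d^{o(1)}$ as $d\to\infty$, such that the following holds. For each prime $P>d$ there is an infinite chain $K_0\subset K_1\subset\cdots$ of totally real fields, with $[K_0:\mathbb Q]\le m_0$ and $[K_{i+1}:K_i]=2$. In every $K_i$:*

*(i) the root discriminant is at most $R$;*

*(ii) $P$ is unramified and has a prime divisor of degree one;*

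*(iii) every prime $p\in[\sqrt d,d]$ is unramified, with residue degrees at most $8$.*

**Proof.** Put $a=\lceil\log_2\log_2(8d)\rceil$. Take the first $a+16$ primes congruent to $1$ modulo $4$, and let $R=e^{O(a\log a)}$ be their product. Our fields will be tamely ramified, and only at these primes. This gives (i).

Adjoin to $\mathbb Q$ the square roots of the first $a$ primes. The next four primes have at least $2^{a+1}$ prime divisors in this field. Take its maximal totally real elementary abelian 2-extension unramified outside them. This extension is Galois over $\mathbb Q$, with group of exponent at most $4$. By (4), its degree is at least $2^{2^a}\ge8d$.

Let $K_0$ be the decomposition field of a prime above $P$ in this extension. It has degree $m\ge2d$, residue degrees at most $4$ at unramified primes, and a prime $\mathfrak p_0\mid P$ of degree one.

The last twelve primes have at least $3m$ divisors in $K_0$. The corresponding group $G$ in (4) has generator rank $g\ge2m$. Pass to the quotient that kills a Frobenius element at $\mathfrak p_0$ and the squares of Frobenius elements at all primes above $[\sqrt d,d]$. Its generator rank is at least $g-1$, and its relation rank is at most

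$$g+m+1+md\le2g+g^2/8\le(g-1)^2/4.$$

The quotient is therefore infinite. A chain of open subgroups, each of index two in the preceding one, gives the required fields. ∎

Write $\|y\|$ for the largest absolute value of a conjugate of $y$.

**Lemma 4.2.** *Let $K$ be totally real, of degree $D$ and root discriminant at most $R$. Every class modulo a nonzero ideal $\mathfrak a\subseteq O_K$ contains an element $y$ with $\|y\|\le4R\,(\mathrm N\mathfrak a)^{1/D}$.*

**Proof.** Embed $\mathfrak a$ in $\mathbb R^D$ and divide by $R(\mathrm N\mathfrak a)^{1/D}$. The dual of $\mathfrak a$ is $\mathfrak a^{-1}$ times the inverse different. Hence every nonzero vector $\xi$ dual to the scaled lattice has $\prod_i|\xi_i|\ge1$. In particular, a half-open unit cube contains at most one dual vector.

Let $\psi$ be the fourfold convolution of the uniform density on $[-1,1]^D$. For a nonzero dual vector,

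$$0\le\hat\psi(\xi)=\prod_i\Big(\frac{\sin2\pi\xi_i}{2\pi\xi_i}\Big)^4\le(2\pi)^{-2D}\prod_i\min(1,\xi_i^{-2}).$$

Summing over unit cubes gives $\sum_{\xi\ne0}\hat\psi(\xi)\le(2\pi)^{-2D}6^D<\hat\psi(0)$. By Poisson summation, $\psi$ has a positive sum over every translate of the lattice. So every translate meets $[-4,4]^D$. ∎

### 4.2 Sparse expansions

Put $B=d^k$. Introduce a variable $Y_I$ for each nonempty $I\subseteq\{0,\dots,k-1\}$, and put $Y_\emptyset=1$. For $0\le e<B$ with base-$d$ digits $e_i$, define

$$m_e(Y)=\prod_{c=1}^{d-1}Y_{\{i:\,e_i\ge c\}},\qquad\nu(Y)=(m_e(Y))_{0\le e<B}.$$

Then

$$m_e(Y)=y^e\quad\text{when}\quad Y_I=y^{\sum_{i\in I}d^i}\ \text{ for all } I.\tag{5}$$

The monomials $m_e$ are distinct and have degree less than $d$. Each uses only the $k$ variables of some maximal chain of nonempty sets. Assign each $e$ to one such chain; there are $k!$ chains.

Let $\mathcal P$ be the set of primes in $[d^{1-2\eta},d^{1-\eta}]$, and put $j_p=\lfloor\eta d/(kp)\rfloor$. In the next two lemmas $p\in\mathcal P$, and $O$ is the ring of integers of any unramified extension of $\mathbb Q_p$ of degree $f\le8$.

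**Lemma 4.3.** *There is a family $\mathcal D_p$ of at most $(1+2\eta)B$ vectors spanning $\mathbb Z_p^B$ such that, for every $O$ and every $Y$ with entries in $O$, the vector $\nu(Y)$ is congruent modulo $p^{j_p}$ to an $O$-combination of at most $B^{4\eta}$ of them.*

**Proof.** Put $\sigma=\lceil d/p\rceil$ and $j=j_p$. We use the multiplicity Schwartz–Zippel lemma [20]: a polynomial over $\mathbb F_p$ of degree less than $\sigma p$ is zero if its Hasse derivatives of order less than $\sigma$ vanish at all $\mathbb F_p$-points. By Nakayama's lemma, the values of these derivatives at points with coordinates in $\{0,\dots,p-1\}$ span all linear functionals on polynomials of degree less than $d$ over $\mathbb Z_p$.

Take a chain, a point $b\in\{0,\dots,p-1\}^k$ and a Hasse derivative $\partial$ of order less than $\sigma+j$. Form the vector with entry $\partial m_e(b)$ if $e$ is assigned to the chain, and zero otherwise. Let $\mathcal D_p$ consist of all these vectors. They span $\mathbb Z_p^B$ by the preceding paragraph. Their number is

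$$k!\,p^k\binom{\sigma+j+k-1}{k}\le\big(d+\eta d/k+(k+1)p\big)^k\le(1+2\eta)B.$$

Write $Y=\sum_{i=1}^f\omega_iY^{(i)}$, where the $\omega_i$ form a basis of $O$ and the $Y^{(i)}$ have entries in $\mathbb Z_p$. For a polynomial $q$ of degree less than $d$ in the variables of one chain, put $q^*(\alpha)=q(\sum_i\alpha_iY^{(i)})$.

The value $q(Y)=q^*(\omega)$ is an $O$-combination of derivatives of $q^*$ of order less than $\sigma$ at $p^f$ points. By the chain rule, these are combinations of derivatives of $q$ of order less than $\sigma$ at at most $p^f$ points of $\mathbb Z_p^k$. Expand each by Taylor's formula at the congruent point of $\{0,\dots,p-1\}^k$. Modulo $p^j$, only derivatives of order less than $\sigma+j$ remain.

None of the coefficients depends on $q$. Taking all chains together, we have used at most $p^8(\sigma+j+k)^k\le d^8(3d^{2\eta})^k\le B^{4\eta}$ vectors. ∎

**Lemma 4.4.** *Let $h$ be sufficiently large and $U=B^h$. There is a family $\mathcal E_p$ in $\mathbb Z_p^U$, with $U\le|\mathcal E_p|\le(1+\eta)U$, with the following property. For every positive integer $g\le\eta h$, each product $\nu(Y^{(0)})\otimes\dots\otimes\nu(Y^{(h-1)})$ over $O$ is congruent modulo $p^{gj_p}$ to an $O$-combination of at most $U^{14\eta}$ members of $\mathcal E_p$.*

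**Proof.** Since $\mathbb Z_p$ is local, $\mathcal D_p$ contains a basis $\mathcal B$. The remainder $\mathcal W$ has at most $2\eta B$ members. Let $\mathcal E_p$ consist of the tensor products of $h$ members of $\mathcal D_p$ having either no factors, or at least $8\eta h$ factors, in $\mathcal W$. There are $U$ products of the first kind. The number of the second kind is at most

$$2^{-8\eta h}(B+2|\mathcal W|)^h\le(e/4)^{4\eta h}U\le\eta U.$$

By Lemma 4.3, each $\nu(Y^{(i)})$ is a sum of three parts: a combination of at most $B^{4\eta}$ members of $\mathcal B$, a combination of at most $B^{4\eta}$ members of $\mathcal W$, and a multiple of $p^{j_p}$. Expand the product into $3^h$ terms.

Terms with at least $\eta h$ parts of the third type vanish modulo $p^{gj_p}$. In every other term, expand the parts of the third type in $\mathcal B$. If there are fewer than $8\eta h$ parts of the second type, expand these in $\mathcal B$ too. All resulting products lie in $\mathcal E_p$, and there are at most $3^hB^{(4+1+8)\eta h}\le U^{14\eta}$ of them. ∎

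### 4.3 Sparse labels with distinct sums

**Theorem 4.1.** *There is $C=C(\eta)$ such that, for $t\ge C$ and $n\ge t^C$, the factors can be labelled by elements of a group $\prod_b(\mathbb Z/M_b)^{S_b}$ so that:*

*(i) distinct $t$-sets have distinct sums of labels;*

*(ii) $\sum_bS_b\log M_b\le(1+7\eta)\,t\log n$;*

*(iii) $S_b\ge t^{1-\eta}$ and $M_b\ge t^{1/\eta}$ for every block $b$;*

*(iv) every label has at most $t^{15\eta}$ nonzero entries in each block.*

**Proof.** *Parameters.* Identify the factors with distinct elements $x\in\mathbb F_P$, where $P\in[n,2n]$ is prime. Let $U=B^h$ be the largest power of $B$ not exceeding $\eta t$, and put $V=\lceil(t+1)/U\rceil$. Then $VU\le(1+\eta)t$, and $\log t\le2hk\log d$ for large $t$.

Put $W=\prod_{p\in\mathcal P}p^{j_p}$. By Mertens' theorem,

$$\log W\sim(\eta^2/k)\,d\log d\qquad(d\to\infty).\tag{6}$$

Choose a field $F$ in the chain of Lemma 4.1 whose degree $m$ satisfies

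$$\tfrac14\eta h\log W<\Lambda\le\tfrac12\eta h\log W,\qquad\Lambda=\frac{\log P}{m}.$$

This is possible because $n\ge t^C$. Choose $K\supset F$ in the chain with $A=[K:F]\in[\Lambda,2\Lambda)$. Thus $A=O_\eta(\log t)$. Put $g=\lceil(1+3\eta)\Lambda/\log W\rceil$, so that $\eta h/4\le g\le\eta h$. Let $\mathfrak P\mid P$ be a prime of degree one in $K$, and let $\mathfrak p=\mathfrak P\cap O_F$.

*Lifting the powers.* By Lemma 4.2, every class modulo $\mathfrak P$ contains an element $y$ with $\|y\|\le H=4eR$. For each $0\le i<h$, lift in this way the values $Y_I$ in (5) corresponding to $x^{B^i}$, and call the lifts $Y^{(i)}$. Then

$$G(x)=\nu(Y^{(0)})\otimes\dots\otimes\nu(Y^{(h-1)})\in O_K^U$$

is congruent to $(x^e)_{0\le e<U}$ modulo $\mathfrak P$. The conjugates of its entries are bounded by $H^{dh}$.

For $0\le v<V$, choose $\xi_v(x)\in O_K$ congruent to $x^{vU}$ modulo $\mathfrak P$, and to zero modulo the other primes above $\mathfrak p$. By Lemma 4.2 for $\mathfrak pO_K$, we may require $\|\xi_v(x)\|\le4Re^\Lambda$. Define

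$$z_v(x)=\operatorname{Tr}_{K/F}\big(\xi_v(x)G(x)\big)\in O_F^U.$$

Since $\mathfrak p$ is unramified and $\mathfrak P$ has degree one,

$$z_v(x)\equiv(x^{vU+e})_{0\le e<U}\pmod{\mathfrak p}.\tag{7}$$

Let $T,T'$ be $t$-sets. The entries of $\sum_Tz_v-\sum_{T'}z_v$ have conjugates bounded by $8AR\,t\,H^{dh}e^\Lambda$. By (6) and $\log H=o(\log d)$, both $t$ and $H^{dh}$ are at most $e^{\eta\Lambda}$ when $d$ is large. Also $8AR<e^{\eta\Lambda}$ when $t$ is large. The bound is therefore less than $W^g$.

An algebraic integer divisible by $W^g$, all of whose conjugates are smaller than $W^g$ in absolute value, is zero. So if the sums of every $z_v$ over $T$ and $T'$ agree modulo $W^g$, they are equal. By (7) the first $t$ power sums then agree, and $T=T'$.

*The labels.* Fix $v$ and $p\in\mathcal P$. Choose a $\mathbb Z_p$-basis of each completion of $O_F$ above $p$. Then $z_v(x)$ modulo $p^{gj_p}$ is described by $m$ vectors in $(\mathbb Z/p^{gj_p})^U$.

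In each completion the trace is a sum of at most $A$ local traces, and these are $\mathbb Z_p$-linear. By Lemma 4.4, each of the $m$ vectors is a combination of at most $AU^{14\eta}\le t^{15\eta}$ members of $\mathcal E_p$. Take its list of coefficients as one block of the label of $x$, with $M_b=p^{gj_p}$ and $S_b=|\mathcal E_p|$. This gives (i) and (iv).

For (iii), note that $U>\eta t/B$, and that $gj_p\log p\ge2hk\log d/\eta$ for large $d$. Finally,

$$\sum_bS_b\log M_b\le(1+\eta)VU\,mg\log W\le(1+\eta)^2(1+4\eta)\,t\log n,$$

which gives (ii). ∎

### 4.4 From labels to tests

The next lemma is a variant of Lindström's detecting matrices [21].

**Lemma 4.5.** *Let $Q=2^b$ be sufficiently large. There are $Q'\in[(1-\eta)Q,Q]$ and a linear map $\mathbb R^Q\to\mathbb R^{Q'}$ such that the image of $\{0,1\}^Q$ contains $c$ times every unit vector, for all integers $0\le c\le Q^{1/2-\eta}$.*

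**Proof.** Regard a vector as a function $f$ on $\mathbb F_2^b$, and put $\hat f(a)=2^{-b}\sum_zf(z)(-1)^{a\cdot z}$. For a small $\delta=\delta(\eta)>0$, let $\mathcal A$ consist of the $a$ whose Hamming weight differs from $b/2$ by less than $\delta b$. Then $|\mathcal A|\ge(1-\eta)Q$.

Put $u=\lceil(1/2-\eta)b\rceil+1$. Our map is $f\mapsto(2^u\hat f(a))_{a\in\mathcal A}$.

Given $a\in\mathcal A$, the Gilbert–Varshamov bound provides a linear code $\mathcal C$ on the support of $a$, with dimension $u$ and distance at least $2\delta b$. Let $\varphi$ equal $1$ on $2^{u-1}+c$ cosets of $\mathcal C^\perp$, and $-1$ on the others. Put $f(z)=(1+(-1)^{a\cdot z}\varphi(z))/2$.

Then $f$ is binary, $2^u\hat f(a)=c$, and $\hat f$ is supported on $\{0\}\cup(a+\mathcal C)$. Every element of this set other than $a$ has weight less than $(1/2-\delta)b$, and so lies outside $\mathcal A$. ∎

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, if $t\ge C$, $n\ge t^C$, $s\le n/2$ and $\mu\ge t^\varepsilon$, then there is a strongly separating design with at most $(2+\varepsilon)t\log n/\log\mu$ tests, each of size exactly $s$.*

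**Proof.** Apply Theorem 4.1 with $\eta$ small in terms of $\varepsilon$. Put $w=\lfloor t^{15\eta}\rfloor$ and $J=\lceil1/\eta\rceil+1$. Choose a prime $r\in[w/\eta,2w/\eta]$ and a power of two $Q\in(\mu t^{-52\eta},2\mu t^{-52\eta}]$. We change the labels three times. Each time, the sum of the new labels determines the sum of the old ones.

*Stripes.* Divide the factors into nearly equal parts $\Pi_1,\dots,\Pi_J$. Cut each block, padded with zeros, into $J-1$ stripes $u_1,\dots,u_{J-1}$ of equal length, and put $u_J=0$. For a factor in $\Pi_i$, replace the block by $(u_1-u_i,\dots,u_J-u_i)$.

Subtracting the last stripe recovers the old block. Each new stripe has length $S\ge t^{1-2\eta}$ and at most $w$ nonzero entries, and stripe $i$ vanishes on $\Pi_i$.

*Segments.* This step uses a batch code in the sense of [22]. Cut each stripe, padded with zeros, into segments of length $Q'$, indexed by the points of several copies of $\mathbb F_r^3$. Add one segment for each line in the $w$ directions $(1,a,a^2)$, $1\le a\le w$. The old value at a point will be its new value plus the values of the lines through it. Since $r^3Q\le\eta S$ and $w\le\eta r$, there are $(1+O(\eta))S/Q$ segments.

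For each nonzero entry of a given label, choose a line through its point. Place that entry on the line, and its negative at the other $r-1$ points of the line.

These choices can be made so that no segment is used twice. Indeed, any three of the directions are independent. An earlier line missing the current point therefore meets at most one available line through it. An earlier line containing the point excludes only itself. There are fewer than $w$ earlier lines, so a choice remains.

A label now has at most $wr$ nonzero segments in each stripe, and each has one nonzero entry.

*Digits.* Write the entries in base $q=\lfloor Q^{1/2-\eta}\rfloor$. Encode each digit position of each segment by a binary vector of length $Q$, using Lemma 4.5 and encoding zero by zero. The binary coordinates define a strongly separating design. By Theorem 4.1(ii) and (iii), its length satisfies

$$N_1\le(1+O(\eta))\frac{t\log n}{\log q}\le(2+O(\eta/\varepsilon))\frac{t\log n}{\log\mu}.$$

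Each factor lies in at most a fraction $wrQ/t^{1-2\eta}\le t^{-\eta}s/n$ of the tests. Splitting the tests into pieces of size at most $s/J^3$ therefore adds at most $\eta N_1$ tests. The tests fall into $J$ classes according to their stripes, and class $i$ avoids $\Pi_i$.

*Exact size.* For two $t$-sets not separated by the final design, put $\Delta(Z)=|Z\cap T|-|Z\cap T'|$. If $|Z|=|Z'|\le s$, two tests of size $s$ force $\Delta(Z)=\Delta(Z')$: add to both sets a common disjoint set, which exists because $n\ge2s$.

By a dyadic partition we mean one into pieces of sizes $1,1,2,4,\dots$, the last possibly shortened. Take a dyadic partition of an $s$-set, and compare each piece after the first with a union of earlier pieces of the same size. These $O(\log n)$ tests force $\Delta(Z)=c|Z|$ on all pieces, for one integer $c$. Since $s>t$, we have $c=0$. Any set of size at most $s$ can now be forced to have $\Delta=0$ by two further tests, which compare it with a union of pieces.

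Put $a=\lfloor s/J\rfloor$. In each $\Pi_i$, force $\Delta=0$ on the pieces of a dyadic partition of an $a$-set. Group the tests of class $i$ into batches of at most $J^2$, using as few batches as possible. For each batch choose an $(s-a)$-set $Z$ disjoint from $\Pi_i$ and from the tests in the batch, and force $\Delta(Z)=0$.

Enlarge each test $X$ in the batch by $Z$ and by pieces in $\Pi_i$ of total size $a-|X|$. The enlarged test has size $s$ and still forces $\Delta(X)=0$. The number of extra tests is $O(J\log n+N_1/J^2)$. Taking $\eta$ small and then $C$ large proves the theorem. ∎

## 5 Asymptotic bounds

### 5.1 Small tests

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$ there is $C$ such that, if $s,t\ge C$, $\mu\le1/C$ and $\varepsilon\le\gamma\le1-\varepsilon$, then*

$$(1-\varepsilon)\lceil(2-\varepsilon)\kappa\rceil\le\frac sn\,L_0\le\lceil(2+\varepsilon)\kappa\rceil,\tag{8}$$

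$$(1-\varepsilon)\lceil(1-\varepsilon)\kappa\rceil\le\frac sn\,L_\gamma\le\lceil(1+\varepsilon)\kappa\rceil.\tag{9}$$

**Proof.** Note that $n/t=s/\mu\ge C^2$. For the upper bounds, use Theorem 2.1 with $w$ equal to the right-hand side of (8) or (9). For large $C$, the corresponding expression in square brackets is at most $e^2(t/n)^{\varepsilon/2}$. The sum of its positive powers is less than $\varepsilon$, so the required designs exist.

For the lower bound in (8), put $w=\lceil(2-\varepsilon)\kappa\rceil-1\geq1$. We may assume that the design has length at most $(w+1)n/s$. By (2), it suffices to show that at most $\varepsilon n$ factors have weight at most $w$. If $w=1$, their number is at most $2n/s+1\le\varepsilon n$.

If $w\ge2$, form the $t$-free family described after Definition 3.1, and add unused coordinates so that $N=\lceil3wn/s\rceil$. Apply Theorem 3.2 with $\delta=\varepsilon/160$ and $\ell=\lceil\delta tw\rceil$. Since $N/\ell\le4/(\delta\mu)$, the number of these factors is at most

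$$t\Big(\frac{2^{19}}{\delta\mu}\Big)^{(1/2+18\delta)w}\le t\,\mu^{-(1/2+20\delta)w}\le t\,(n/t)^{1-\varepsilon/4}\le\varepsilon n.$$

For the lower bound in (9), put $w=\lceil(1-\varepsilon)\kappa\rceil-1$ and again assume $N\le(w+1)n/s$. Suppose that the set $E$ of factors of weight at most $w$ has more than $\varepsilon n$ elements. For a random $t$-set $T$, Chebyshev's inequality shows that $j=|T\cap E|$ is at least $\varepsilon t/2$ with probability at least $1-\varepsilon/4$.

Condition on a value of $T\setminus E$ for which this holds. There are at least $(\varepsilon n/t)^j$ equally likely values of $T\cap E$. The number of possible vectors of test results is at most

$$\binom{N+jw}{jw}\le\Big(\frac{14}{\varepsilon\mu}\Big)^{jw}\le(n/t)^{(1-\varepsilon/2)j}.$$

So $T$ is separated from all other $t$-sets with conditional probability at most $\varepsilon/4$. The unconditional probability is at most $\varepsilon/2<1-\gamma$, a contradiction. Now (2) gives (9). ∎

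**Corollary 5.1.** *Let $s,t\to\infty$ and $\mu\to0$, and fix $\gamma\in(0,1)$. If $2\kappa$ tends to infinity or stays bounded away from the integers, then*

$$L_0\sim\lceil2\kappa\rceil\,\frac ns,\qquad L_\gamma\sim\lceil\kappa\rceil\,\frac ns.$$

**Theorem 5.2.** *Fix $t\ge1$ and $\varepsilon\in(0,1/2)$, and let $t'$ be the largest power of two not exceeding $t$. There is $C=C(t,\varepsilon)$ such that, if $\mu\le1/C$ and $\kappa\ge C$, then*

$$\Big(2-\frac1{t'}-\varepsilon\Big)\kappa\le\frac sn\,L_0\le\Big(2-\frac1t+\varepsilon\Big)\kappa.$$

**Proof.** For the lower bound put $\delta=\varepsilon/10$, $r=\lfloor(1-\delta)\kappa\rfloor$ and $w=\lfloor(2-1/t')r\rfloor$. We may assume that the length is at most $(w+1)n/s$. After adding $w$ coordinates we have $N\le8rt/\mu$. By Theorem 3.1 for $t'$, fewer than $2t(50t/\mu)^r\le\delta n$ factors have weight at most $w$. Apply (2) with $\delta$ in place of $\varepsilon$.

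For the upper bound take $w=\lceil(2-1/t+\varepsilon/2)\kappa\rceil$ in Theorem 2.1. Some design leaves at most $tn^{1-\varepsilon/4}$ unseparated pairs of disjoint sets of equal size between $1$ and $t$. Form a set $E$ by choosing one factor from each pair. Then $|E|\le s$, since $s=(n/t)^{1-1/\kappa}$.

The parity checks of a binary BCH code give $O(t\log n)$ subsets of $E$ that separate all its subsets of size at most $t$. Enlarge each to size $s$ in $2t+1$ ways, using disjoint sets outside $E$, and add these tests. For any two $t$-sets $T,T'$, one of the $2t+1$ added sets misses $T\cup T'$.

Hence unseparated $t$-sets agree on $E$. By the choice of $E$, they are equal. The number of added tests is $O(t^2\log n)$, which is at most $\varepsilon\kappa n/(4s)$ for large $C$. ∎

### 5.2 Large tests

**Theorem 5.3.** *For every $\varepsilon\in(0,1/2)$ there is $C$ such that, if $t\ge C$, $n\ge t^C$, $s\le n/2$, $\mu\ge t^\varepsilon$ and $0\le\gamma\le1-\varepsilon$, then*

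$$(2-\varepsilon)\frac{t\log n}{\log\mu}\le L_\gamma\le L_0\le(2+\varepsilon)\frac{t\log n}{\log\mu}.$$

**Proof.** The upper bound is Theorem 4.2. The lower bound is the usual counting argument.

For a random $t$-set, each test result has variance at most $\mu$. With probability at least $1-\varepsilon/2$, the vector of results lies within distance $\sqrt{2N\mu/\varepsilon}$ of its mean. This ball contains at most $(c\mu/\varepsilon)^{N/2}$ integer points, where $c$ is absolute. Therefore

$$\frac\varepsilon2\binom nt\le(c\mu/\varepsilon)^{N/2}.$$

Since $\log\binom nt\ge(1-1/C)t\log n$, the result follows. ∎

Two comparisons with [1] follow. First, let $s\sim\lambda n$ with $\lambda\in(0,1)$ fixed, and let $t\to\infty$ with $t=n^{o(1)}$. Then (1) can be replaced by the optimal value $2t\log n/\log t$, whatever $\lambda$ is. For $s>n/2$ one takes complements of the tests.

Second, the ratio of the strong and weak upper bounds in [1] grows like $\log t$. The ratio of the optimal lengths tends to $1$ in the range just described. In the range of Corollary 5.1 it tends to $2$ if $\kappa\to\infty$.

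## 6 Numerical illustration

Let $t=n^{\theta+o(1)}\to\infty$ and $s=n^{\beta+o(1)}$, where $\beta>0$ and $\theta+\beta<1$. Then $\kappa\to(1-\theta)/(1-\theta-\beta)$. Table 1 lists some limits given by Corollary 5.1.

| | $\beta=0.2$ | $\beta=0.4$ | $\beta=0.55$ | $\beta=0.62$ |
|:---|:---:|:---:|:---:|:---:|
| $\theta=0$ | 3 (2) | 4 (2) | 5 (3) | 6 (3) |
| $\theta=0.1$ | 3 (2) | 4 (2) | 6 (3) | 7 (4) |
| $\theta=0.3$ | 3 (2) | 5 (3) | 10 (5) | 18 (9) |

Table 1. Limits of $sL_0/n$ and, in brackets, of $sL_\gamma/n$ for fixed $\gamma\in(0,1)$.
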